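\documentclass[12pt]{article}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}
\usepackage{geometry}
\allowdisplaybreaks[4]

\def\IF{\mathrm{IF}}
\def\expit{\mathrm{expit}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\hw}{\widehat{w}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\indep}{\perp\!\!\!\perp}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\bf A second-moment proof of asymptotic linearity for the adjusted Nelson--Aalen estimator with an estimated propensity score}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The adjusted Nelson--Aalen estimator weights each subject by an inverse propensity score in order to estimate a counterfactual cause-specific hazard. Deng and Wang established its asymptotic linearity under an estimated propensity score by the functional delta method. We give an elementary proof. For any nonnegative data-dependent weights converging to the true ones, the estimation error equals a weighted mean of one fixed bounded variable, up to a remainder of order $n^{-1}$ plus the mean squared error of the weights. This takes one algebraic identity, the Cauchy--Schwarz inequality and a second-moment calculation. What is left is an ordinary inverse probability weighted mean. No martingales, Hadamard derivatives or weak convergence of processes in time are needed, and for logistic or probit models no empirical process theory is needed at all. The proof also shows that the printed influence function has one factor of the inverse propensity score too many, which we confirm by an explicit example.
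\end{abstract}

\section{Introduction} \label{sec1}

Under right censoring and competing risks, the distribution of a failure time is commonly estimated through its cause-specific cumulative hazards \citep{nelson1972, aalen1978}. When treatment is not randomized, confounding can be removed by weighting the event counts and the risk sets by the inverse of the propensity score \citep{rosenbaum1983, xie2005}. In practice the score is fitted to the same data, so every weight depends on the whole sample. These weights then enter a random denominator that is integrated against a random measure, and this is the main obstacle in the asymptotic analysis.

Several treatments of this problem are available. An expansion for logistic propensity scores goes back to \citet{wei2008}; see \citet{xiong2027} for a recent use. The main theorem of \citet[Theorem 3]{deng2024} covers any Donsker model with a regular and asymptotically linear (RAL) parameter estimate. Its proof expands the weighted counting and at-risk processes separately, and combines them by Hadamard differentiability and the functional delta method. That step requires both expansions to hold as processes in time. For the related Breslow estimator, \citet{lopuhaa2015} control the random denominator by the bracketing entropy of monotone functions.

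The work closest in plan to ours is that of \citet{zhang2025}, on the weighted Kaplan--Meier estimator with a logistic score. They first replace the estimator by a weighted mean and only then expand the weights. However, the error of this replacement, which is where the difficulty lies, is stated there to be $o_p(n^{-1/2})$ without being bounded. For unweighted estimators, the corresponding decomposition is due to \citet{breslow1974}, and it is classical to treat its second-order part as a degenerate $U$-statistic \citep{hoeffding1948, stute1994, gine1999}.

In this article, we show that the second-order argument survives arbitrary dependence of the weights on the data. After two sums are exchanged, the error in the weights multiplies a centered average that does not involve the fitted weights, and the Cauchy--Schwarz inequality separates the two. This gives a short proof of the theorem of \citet{deng2024} in its full generality, with one exponent in the statement corrected. We use none of their results. The only empirical process facts we use are two that their proof also uses, and they serve only to apply the Donsker hypothesis on the propensity model.

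The article proceeds as follows. Section \ref{sec2} sets out the assumptions and the estimator. Section \ref{sec3} states the reduction to a weighted mean and the main theorem. Section \ref{sec4} works through an example, and Section \ref{sec5} discusses the scope of the argument. All proofs are in Appendix \ref{app}, where Sections \ref{a2}--\ref{a4} contain the proof of the main theorem.

\section{Estimation} \label{sec2}

We work in the setting of \citet{deng2024}. A subject has covariates $X$ and a treatment $A\in\{0,1\}$, with propensity score $e(a;x)=P(A=a\mid X=x)$. Under treatment $a$, the first event occurs at time $\tilde T^a$ and has type $\tilde\Delta^a\in\{1,\ldots,J\}$, and the censoring time is $\tilde C^a$. Put $T^a=\tilde T^a\wedge\tilde C^a$ and $\Delta^a=\tilde\Delta^a I\{\tilde T^a\le\tilde C^a\}$. The data are $n$ independent copies $O_i$ of $O=(A,X,T,\Delta)$, and the study ends at time $t^*$. The following conditions are imposed for $a=0,1$.

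\begin{assumption}[Ignorability] \label{ass1}
$A\indep(\tilde T^a,\tilde\Delta^a,\tilde C^a)\mid X$.
\end{assumption}
\begin{assumption}[Completely random censoring] \label{ass2}
$\tilde C^a\indep(\tilde T^a,\tilde\Delta^a)$.
\end{assumption}
\begin{assumption}[Positivity] \label{ass3}
For some $c>0$, $c<e(a;X)<1-c$ and $P(T^a\ge t^*\mid A=a)>c$.
\end{assumption}
\begin{assumption}[Consistency] \label{ass4}
$(T,\Delta)=(T^A,\Delta^A)$.
\end{assumption}

From now on we fix $a$, $j$ and $t\le t^*$, and drop $a$ from the notation. The target is the counterfactual cumulative hazard
\[
\Lambda_j(t)=\int_0^t\frac{P(\tilde T^a\in ds,\ \tilde\Delta^a=j)}{P(\tilde T^a\ge s)},
\]
where $\int_0^t$ means integration over $[0,t]$. Let $\PP$ denote integration over $O$, with all estimated quantities held fixed, and let $\Pn$ denote the sample average. Write $e=e(a;X)$ and
\[
w=\frac{I\{A=a\}}{e},\quad N_j(s)=I\{T\le s,\Delta=j\},\quad Y(s)=I\{T\ge s\},\quad S(s)=\PP\{wY(s)\}.
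\]
The function $S$ is called $\Psi_2(\cdot\,;a)$ by \citet{deng2024}. Any product containing the factor $N_j(t)$ is read as zero when $N_j(t)=0$. The causal assumptions enter only through the bound $w\le1/c$ and the following standard identification result.

\begin{theorem} \label{thm1}
Under Assumptions \ref{ass1}--\ref{ass4}, $S(t^*)\ge c^2$, and for every bounded measurable $f$,
\begin{equation}
\PP\{wN_j(t)f(T)\}=\int_0^t f(s)S(s)\,d\Lambda_j(s). \label{id}
\end{equation}
\end{theorem}

Given weights $\hw_1,\ldots,\hw_n\ge0$, write $\Pn(\hw f)=n^{-1}\sum_i\hw_if(O_i)$ and $\hS(s)=\Pn\{\hw Y(s)\}$. The adjusted Nelson--Aalen estimator is
\begin{equation}
\widehat\Lambda_j(t)=\int_0^t\frac{\Pn\{\hw\,dN_j(s)\}}{\hS(s)}=\Pn\left\{\frac{\hw N_j(t)}{\hS(T)}\right\}, \label{est}
\end{equation}
with $0/0=0$. We shall work with the second form, which is a plain average of ratios.

\section{Asymptotic properties and inference} \label{sec3}

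Define
\[
Z_j(t)=\frac{N_j(t)}{S(T)}-\int_0^t\frac{Y(s)}{S(s)}\,d\Lambda_j(s),\qquad
M_j(t)=w\left\{N_j(t)-\int_0^tY(s)\,d\Lambda_j(s)\right\},
\]
so that $wZ_j(t)=\int_0^tdM_j(s)/S(s)$. Taking $f=1$ in \eqref{id} gives $\Lambda_j(t^*)\le c^{-2}$, so $Z_j(t)$ is bounded uniformly in $t\le t^*$. Taking $f=1/S$ gives $\PP\{wZ_j(t)\}=0$.

\subsection{When the weights are arbitrary}

Here the weights may depend on the sample in any way. We measure their error by
\[
\epsilon_n^2=\Pn(\hw-w)^2 .
\]
The letter $C$ denotes constants that depend only on $c$, $J$ and the bounds of the functions involved.

\begin{lemma} \label{lem1}
Let $g=g(O)$ and $y(s)=y(s;O)$ be bounded measurable functions, and let $U(s)=\Pn\{\hw y(s)\}-\PP\{wy(s)\}$. Then
\[
\Pn\{U(T)^2\}+\bigl|(\Pn-\PP)\{gU(T)\}\bigr|\le C(\epsilon_n^2+\xi_n),
\]
where $\xi_n\ge0$ does not involve $\hw$ and satisfies $E\xi_n\le C/n$.
\end{lemma}

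These two quantities are exactly the errors made in linearizing the ratio in \eqref{est}.

\begin{theorem} \label{thm2}
Under Assumptions \ref{ass1}--\ref{ass4}, if $\epsilon_n\xrightarrow{p}0$, then
\[
\widehat\Lambda_j(t)-\Lambda_j(t)=\Pn\{\hw Z_j(t)\}+O_p(\epsilon_n^2+n^{-1}).
\]
\end{theorem}

When the propensity score is known, $\epsilon_n=0$ and the influence function is $wZ_j(t)$.

\subsection{When the propensity score is estimated}

Let $e_\vartheta=e(a;X;\vartheta)$, $\vartheta\in\Theta\subset\mathbb{R}^p$, be a model for the propensity score with true value $\theta$, and take $\hw=I\{A=a\}/e_{\widehat\theta}$.

\begin{assumption}[Propensity score model] \label{ass5}
\leavevmode
\begin{itemize}
\item[(i)] The class $\{e_\vartheta:\vartheta\in\Theta\}$ is Donsker, and $\widehat\theta-\theta=\Pn\phi+o_p(n^{-1/2})$ with $\PP\phi=0$ and $\PP\|\phi\|^2<\infty$.
\item[(ii)] For an integrable $\dot e$, $\PP|e_\vartheta-e-\dot e'(\vartheta-\theta)|=o(\|\vartheta-\theta\|)$ as $\vartheta\to\theta$.
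\item[(iii)] $\max_i\hw_i=O_p(1)$.
\end{itemize}
\end{assumption}

Part (i) is the stated hypothesis of \citet{deng2024}, without the regularity of $\widehat\theta$, which we do not need. The other parts spell out what their proof uses. Part (ii) says that the derivative $\dot e$ appearing in the theorem may be taken under the expectation. It holds whenever the model is differentiable in quadratic mean, the usual setting for RAL estimation. Part (iii) is weaker than the lower bound on the fitted scores on which they rely to pass the Donsker property to the inverse scores. Section \ref{sec4} shows that it cannot be omitted.

\begin{theorem} \label{thm3}
Under Assumptions \ref{ass1}--\ref{ass5}, $\widehat\Lambda_j(t)-\Lambda_j(t)=\Pn[\IF\{\widehat\Lambda_j(t)\}]+o_p(n^{-1/2})$, where
\begin{align}
\IF\{\widehat\Lambda_j(t)\}&=wZ_j(t)-\PP\left\{wZ_j(t)\frac{\dot e}{e}\right\}'\phi \notag\\
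&=\int_0^t\frac{1}{S(s)}\left[dM_j(s)-\PP\left\{dM_j(s)\frac{\dot e}{e}\right\}'\phi\right]. \label{if}
\end{align}
Consequently,
\[
\sqrt n\{\widehat\Lambda_j(t)-\Lambda_j(t)\}\xrightarrow{d}N\left(0,E[\IF\{\widehat\Lambda_j(t)\}^2]\right).
\]
\end{theorem}

Theorem 3 of \citet{deng2024} is printed with $\dot e/e^2$ where \eqref{if} has $\dot e/e$. Since $M_j$ already contains the factor $1/e$, that version counts it twice, and it is false as printed (Section \ref{sec4}). The derivatives $B_{1j}$ and $B_2$ computed in their supplement lead to \eqref{if}; the extra factor appears when these are rewritten in terms of $M_j$. Formula \eqref{if} agrees with the logistic case in \citet{zhang2025}.

For the maximum likelihood estimate, $\phi=\{\PP(\dot\ell\dot\ell')\}^{-1}\dot\ell$, where the likelihood score $\dot\ell$ equals $\dot e/e$ on $\{A=a\}$. Then \eqref{if} is the residual from projecting $wZ_j(t)$ on $\dot\ell$. Fitting the propensity score therefore cannot increase the asymptotic variance in this case, in line with \citet{robins1994} and \citet{zhang2025}.

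The same lemma handles the cumulative incidence function. Let $L=\sum_k\Lambda_k$, $\widehat L=\sum_k\widehat\Lambda_k$ and $Z_+=\sum_kZ_k$. For continuous hazards, the incidence and its estimator are
\[
F_j(t)=\int_0^t\exp\{-L(s)\}\,d\Lambda_j(s),\qquad
\widehat F_j(t)=\int_0^t\exp\{-\widehat L(s)\}\,d\widehat\Lambda_j(s).
\]

\begin{corollary} \label{cor1}
Theorems \ref{thm2} and \ref{thm3} hold for $\widehat F_j(t)-F_j(t)$ with $Z_j(t)$ replaced by
\[
H=\int_0^t\exp\{-L(s)\}\,dZ_j(s)-\int_0^tZ_+(s)\,dF_j(s).
\]
That is, $\IF\{\widehat F_j(t)\}=wH-\PP(wH\dot e/e)'\phi$.
\end{corollary}

\section{A worked example} \label{sec4}

Let $X=\pm1$ with equal probabilities, and let $A$ be an independent fair coin. There is one type of event and no censoring. The potential event times are uniform on $(0,1)$ if $X=1$, and uniform on $(2,3)$ if $X=-1$. Take $a=1$, $t=1$ and $t^*=3/2$, and fit $e(1;x;\vartheta)=\expit(\vartheta x)$ by maximum likelihood. Assumptions \ref{ass1}--\ref{ass5} hold with $\theta=0$, and
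\[
w=2A,\qquad e=1/2,\qquad \dot e=X/4,\qquad \phi=2(2A-1)X.
\]
On $[0,1]$ we have $S(s)=1-s/2$ and $\int_0^sd\Lambda_1/S=1/S(s)-1$. Hence $\Lambda_1(1)=\log2$ and $Z_1(1)=X$. Formula \eqref{if} gives the influence function $2AX-\phi/2=X$, with variance $1$. The version with $\dot e/e^2$ gives $2AX-\phi=2(1-A)X$, with variance $2$.

The answer can be checked without Theorem \ref{thm3}. Let $n_\pm$ be the number of treated subjects with $X=\pm1$. The weights in the two groups have ratio $\exp(\widehat\theta)$, so
\[
\widehat\Lambda_1(1)=\sum_{k=1}^{n_+}\frac{1}{k+n_-\exp(\widehat\theta)}
=\log\left\{1+\frac{n_+}{n_-}\exp(-\widehat\theta)\right\}+O_p(n^{-1}).
\]
By the ordinary delta method, this is $\log2+\Pn(4AX-\phi)/2+o_p(n^{-1/2})$, and $(4AX-\phi)/2=X$.

A variant shows why Assumption \ref{ass5}(iii) is needed. Add an independent covariate $B$, uniform on $\Theta=(-1,1)$, and redefine $e_\vartheta=\vartheta^4$ on the null set $\{B=\vartheta\ne0\}$. This changes the empirical process of the model by at most $n^{-1/2}$. Among the treated subjects with $X=-1$, let $\widehat\theta$ be the value $B_i$ nearest to the previous estimate. It differs from that estimate by $O_p(n^{-1})$, so parts (i) and (ii) still hold. But one subject, who is at risk throughout $[0,1]$, now has weight $\widehat\theta^{-4}$. Thus $\widehat\Lambda_1(1)=O_p(n\widehat\theta^4)=O_p(n^{-1})$, and the estimator is not even consistent.

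\section{Discussion} \label{sec5}

The argument separates the survival problem from the propensity score problem. Theorem \ref{thm2} settles the first without any model for the weights. The second is the familiar expansion of a weighted mean of a bounded outcome. We close with two comments on scope.

First, Theorem \ref{thm2} is not tied to parametric models. Whenever $\epsilon_n=o_p(n^{-1/4})$, a limit theorem for weighted means transfers to the hazard and the incidence, with no sample splitting and no entropy condition for the transfer. Ties and discontinuous hazards are allowed in Theorems \ref{thm1}--\ref{thm3}.

Second, our results concern a fixed time $t$, as does the theorem of \citet{deng2024}. We do not address their supplementary remarks on convergence as a process, or their finite-sample statements for a known propensity score.

\appendix

\section{Proofs of theoretical results} \label{app}

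\subsection{Theorem 1 (Identification)} \label{a1}

Since $E(w\mid X)=1$, Assumptions \ref{ass1} and \ref{ass4} give $\PP\{wb(T,\Delta)\}=E\{b(T^a,\Delta^a)\}$ for every bounded $b$. In particular $S(s)=P(T^a\ge s)$, and $S(t^*)\ge P(A=a)P(T^a\ge t^*\mid A=a)\ge c^2$. By Assumption \ref{ass2}, $S(s)=P(\tilde C^a\ge s)P(\tilde T^a\ge s)$ and
\[
P(T^a\in ds,\ \Delta^a=j)=P(\tilde C^a\ge s)\,P(\tilde T^a\in ds,\ \tilde\Delta^a=j)=S(s)\,d\Lambda_j(s).
\]
Integrating $f$ over $[0,t]$ gives \eqref{id}. \qed

\subsection{Lemma 1 (Second moments)} \label{a2}

Introduce two centered averages that do not involve $\hw$,
\[
V(s)=(\Pn-\PP)\{wy(s)\},\qquad G(o)=(\Pn-\PP)\{g\,y(T;o)\}.
\]
Then $(U-V)(s)=n^{-1}\sum_k(\hw_k-w_k)y(s;O_k)$, so $|U-V|\le C\epsilon_n$. Exchanging the sum over $k$ with $\Pn-\PP$ and using the Cauchy--Schwarz inequality,
\[
\bigl|(\Pn-\PP)\{g\,(U-V)(T)\}\bigr|=\bigl|\Pn\{(\hw-w)G\}\bigr|\le\epsilon_n^2+\Pn G^2 .
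\]
The inequality of the lemma therefore holds with
\begin{equation}
\xi_n=\Pn\{V(T)^2\}+\Pn G^2+\bigl|(\Pn-\PP)\{gV(T)\}\bigr|. \label{xi}
\end{equation}

Given $O_i$, each of $V(T_i)$ and $G(O_i)$ is an average of $n$ bounded terms, of which all but the $i$th are independent with mean zero. So the first two terms of \eqref{xi} have expectation at most $C/n$.

The third term is $|n^{-2}\sum_{i,k}q(O_i,O_k)|$, where the bounded kernel $q$ is $g(O_i)w(O_k)y(T_i;O_k)$ centered in each of its two arguments. The expectation of $q(O_i,O_k)q(O_l,O_m)$ vanishes if some index occurs exactly once among $i,k,l,m$. At most $3n^2$ quadruples remain. The third term thus has second moment at most $C/n^2$, and expectation at most $C/n$. \qed

\subsection{Theorem 2 (Reduction to a weighted mean)} \label{a3}

Take $y=Y$ in Lemma \ref{lem1}, so that $U=\hS-S$, and take $g=wN_j(t)/S(T)^2$. Since $|\hS(t^*)-\Pn\{wY(t^*)\}|\le\epsilon_n$, the law of large numbers shows that the event $\mathcal{E}_n=\{\hS(t^*)\ge c^2/2,\ \epsilon_n\le1\}$ has probability tending to one. On $\mathcal{E}_n$, monotonicity gives $\hS\ge c^2/2$ throughout $[0,t^*]$. The last term in the identity
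\[
\frac{\hw}{\hS}=\frac{\hw}{S}-\frac{wU}{S^2}+\frac{U\{wU-S(\hw-w)\}}{S^2\hS}
\]
is then at most $C\{U^2+(\hw-w)^2\}$ in absolute value. Evaluate the identity at $T$, multiply by $N_j(t)$ and average over the sample. By \eqref{est},
\[
\left|\widehat\Lambda_j(t)-\Pn\left\{\frac{\hw N_j(t)}{S(T)}\right\}+\Pn\{gU(T)\}\right|\le C\left[\Pn\{U(T)^2\}+\epsilon_n^2\right].
\]
Lemma \ref{lem1} bounds the right side, and also the cost of replacing $\Pn\{gU(T)\}$ by $\PP\{gU(T)\}$. By \eqref{id},
\[
\PP\{gU(T)\}=\int_0^t\frac{\hS-S}{S}\,d\Lambda_j=\Pn\left(\hw\int_0^t\frac{Y}{S}\,d\Lambda_j\right)-\Lambda_j(t).
\]
Hence, on $\mathcal{E}_n$,
\begin{equation}
\bigl|\widehat\Lambda_j(t)-\Lambda_j(t)-\Pn\{\hw Z_j(t)\}\bigr|\le C(\epsilon_n^2+\xi_n), \label{bound}
\end{equation}
and $\xi_n=O_p(n^{-1})$ by Markov's inequality. \qed

\subsection{Theorem 3 (IF with estimated propensity score)} \label{a4}

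Let $\delta=e_{\widehat\theta}-e$ and $h=\widehat\theta-\theta=O_p(n^{-1/2})$. We check below that, for every fixed bounded $f$,
\begin{equation}
\Pn\delta^2=o_p(n^{-1/2}),\qquad \Pn(f\delta)=\PP(f\dot e)'h+o_p(n^{-1/2}). \label{ps}
\end{equation}
The weights satisfy
\[
\hw-w=-\frac{\hw\delta}{e}=-\frac{w\delta}{e}+\frac{\hw\delta^2}{e^2}.
\]
By Assumption \ref{ass5}(iii) and \eqref{ps}, the first equality gives $\epsilon_n^2=o_p(n^{-1/2})$. The second gives, for every fixed bounded $Z$,
\begin{equation}
\Pn(\hw Z)=\Pn(wZ)-\PP(wZ\dot e/e)'h+o_p(n^{-1/2}). \label{mean}
\end{equation}
Take $Z=Z_j(t)$, substitute $h=\Pn\phi+o_p(n^{-1/2})$ and apply Theorem \ref{thm2}. This is the stated expansion. The two forms of \eqref{if} agree by Fubini's theorem. The influence function has mean zero and finite variance, so the central limit theorem gives the limit law.

It remains to check \eqref{ps}. With $\PP$ in place of $\Pn$, the second relation is Assumption \ref{ass5}(ii). So is the first, because $|\delta|\le1$ implies
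\[
\PP\delta^2\le\|h\|\,\PP(|\delta|\,\|\dot e\|)+\PP|\delta-\dot e'h|=o_p(n^{-1/2}),
\]
where $\PP(|e_\vartheta-e|\,\|\dot e\|)\to0$ as $\vartheta\to\theta$ by dominated convergence. To pass from $\PP$ to $\Pn$, we use two facts from \citet[Example 19.20 and Lemma 19.24]{vaart1998}. Sums and products of uniformly bounded Donsker classes are Donsker. If a random function $\widehat f$ takes its values in a Donsker class and $\PP\widehat f^{\,2}\xrightarrow{p}0$, then $(\Pn-\PP)\widehat f=o_p(n^{-1/2})$. Applying these to $\widehat f=\delta^2$ and $\widehat f=f\delta$ proves \eqref{ps}. \qed

\medskip
For a logistic or probit model with $\PP\|X\|^2<\infty$, the last paragraph is unnecessary. There $|\delta|\le\|X\|\|h\|$ and $|\delta-\dot e'h|\le\|X\|^2\|h\|^2$, so \eqref{ps} follows from the law of large numbers. Assumption \ref{ass5}(iii) is then automatic, since $\max_i\|X_i\|=o_p(n^{1/2})$ and $e>c$.

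\subsection{Corollary 1 (From hazards to incidences)} \label{a5}

Put $\rho_n=\epsilon_n^2+n^{-1}$ and work on $\mathcal{E}_n$. Write $\widehat L-L=W+R$, where $W(s)=\Pn\{\hw Z_+(s)\}$. Summing \eqref{bound} over event types gives $|R(s)|\le C\{\epsilon_n^2+\xi_n(s)\}$ for all $s\le t$, where $\xi_n(s)$ is a sum of $J$ expressions \eqref{xi} and $E\xi_n(s)\le C/n$ for each fixed $s$.

By \eqref{xi}, replacing $O_i$ with an independent copy changes $\xi_n(s)$ by at most $C/n$, uniformly in $s$, and makes it independent of $T_i$. Hence $E[I\{T_i\le t\}\xi_n(T_i)]\le C/n$, and
\[
\Pn\{N_j(t)|R(T)|\}=O_p(\rho_n).
\]
The same holds for $R^2$, because $\widehat L$ and $W$ are bounded on $\mathcal{E}_n$.

The function $(l,v)\mapsto\exp(-l)/v$ has bounded first and second derivatives on $\{l\ge0,\ v\ge c^2/2\}$. With $U=\hS-S$, Taylor's formula gives
\[
\frac{\hw\exp(-\widehat L)}{\hS}=\frac{\exp(-L)}{S}\left\{\hw-w\left(W+\frac US\right)\right\}+O\bigl\{(\hw-w)^2+U^2+W^2+R^2+|R|\bigr\}.
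\]
Evaluate at $T$, multiply by $N_j(t)$ and average. The left side becomes $\widehat F_j(t)$. Apply Lemma \ref{lem1} with $y=Y$ and with $y(s)=Z_+(s\wedge t)$, recalling that $\PP\{wZ_+(s)\}=0$. It shows that the error term averages to $O_p(\rho_n)$, and that $\Pn$ may be replaced by $\PP$ in the terms linear in $W$ and $U$ at the same cost. By \eqref{id},
\begin{align*}
\widehat F_j(t)&=\Pn\left[\frac{\hw N_j(t)\exp\{-L(T)\}}{S(T)}\right]-\int_0^t\left(W+\frac US\right)dF_j+O_p(\rho_n)\\
&=F_j(t)+\Pn(\hw H)+O_p(\rho_n).
\end{align*}
Since $H$ is bounded and $\PP(wH)=0$, under Assumption \ref{ass5} the influence function and the limit law follow from \eqref{mean} as before. \qed

\end{document}
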